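# A Short Elementary Analysis of Randomized Rounding for Max-Min Eigenvalue Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

In *max-min eigenvalue augmentation*, one adds at most $k$ of the positive semidefinite matrices $A_1,\ldots,A_m$ to a positive semidefinite matrix $M$ so as to make the smallest eigenvalue of the sum as large as possible. Lamperski, Yang and Prokopyev (2025) proved that independent rounding of the semidefinite relaxation attains a quarter of the optimum with probability at least $61/64$, provided that the relaxation raises the smallest eigenvalue by at least $2^{14}e^2R\ln k$, where $R=\max_i\operatorname{tr}(A_i)$. We give a short proof of this theorem, and of the intrinsic dimension concentration inequality behind it, from the spectral theorem, the convexity of the scalar exponential, and Markov's inequality. The proof invokes no matrix concentration inequality, and it needs neither Lieb's theorem nor the Golden–Thompson inequality. It also lowers the constant $2^{14}e^2$ to $32$, and it improves the exponent of the concentration inequality from order $\epsilon^4$ to order $\epsilon^2$.

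## 1. Introduction

Write $S^n_+$ for the cone of $n\times n$ symmetric positive semidefinite (PSD) matrices. An instance of *max-min eigenvalue augmentation* consists of matrices $M,A_1,\ldots,A_m\in S^n_+$ and a positive integer $k<m$. Its value is

$$\mathrm{OPT}:=\max\Big\{\lambda_{\min}\Big(M+\sum_{i=1}^m z_iA_i\Big): z\in\{0,1\}^m,\ \sum_{i=1}^m z_i\le k\Big\}.\tag{1}$$

**Applications.** In Bayesian E-optimal design, $M$ represents prior information and $A_i$ is the information supplied by a batch of experiments. In algebraic connectivity augmentation, $M$ is a graph Laplacian plus the all-ones matrix, and $A_i$ is the Laplacian of a group of candidate edges. Lamperski et al. (2025) survey the work on both problems.

**Simple randomized rounding.** Replacing $\{0,1\}^m$ by $[0,1]^m$ in (1) gives a semidefinite program. Fix an optimal solution $z_{\rm sdp}$. Let $z_{\rm round}\in\{0,1\}^m$ have independent entries with $\mathbb P([z_{\rm round}]_i=1)=[z_{\rm sdp}]_i$, and put

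$$\mathrm{INC}:=\lambda_{\min}\Big(M+\sum_{i=1}^m[z_{\rm sdp}]_iA_i\Big)-\lambda_{\min}(M),\qquad R:=\max_i\operatorname{tr}(A_i).$$

Since the program is a relaxation, $\lambda_{\min}(M)+\mathrm{INC}\ge\mathrm{OPT}$. Our subject is the following guarantee, whose hypothesis does not involve the dimension $n$.

**Theorem 1.1** (Lamperski et al., 2025, Theorem 4.1). *Whenever $k\ge2$ and $\mathrm{INC}\ge2^{14}e^2R\ln k$,*

$$\mathbb P\Big(\lambda_{\min}\Big(M+\sum_{i=1}^m[z_{\rm round}]_iA_i\Big)\ge\tfrac14\mathrm{OPT}\Big)\ge\tfrac{61}{64}.$$

### 1.1. Summary of approach, contributions, and organization

**Approach.** Let $X=\sum_i[z_{\rm round}]_iA_i$. We compare $X$ with a slightly shrunken copy of its mean, through the matrix

$$Y=(1-\delta)\mathbb E[X]-X.$$

Resampling one summand at a time shows that $\mathbb E\operatorname{tr}(Ye^{\theta Y})\le0$ for a suitable $\theta>0$. Equivalently,

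$$\mathbb E\operatorname{tr}\big(Y(e^{\theta Y}-I)\big)\le\delta\operatorname{tr}\mathbb E[X].$$

The function $y(e^{\theta y}-1)$ is nonnegative and grows exponentially, so Markov's inequality gives a tail bound for $\lambda_{\max}(Y)$ in which $n$ does not appear. An upper bound on $Y$ is a lower bound on $X$, and adding $M$ finishes the proof.

**Contributions and organization.** Section 2 discusses earlier work and states the one trace inequality that we use. Section 3 presents the tail bound, which implies a stronger form of the concentration inequality of Lamperski et al. Section 4 presents a stronger form of Theorem 1.1. Appendix A proves all of these statements from first principles, including the trace inequality.

## 2. Background and preliminaries

In Sections 2 and 3, $X_1,\ldots,X_m\in S^n_+$ are independent random matrices with $\lambda_{\max}(X_i)\le L$ for some $L>0$, and $X=\sum_iX_i$. For $Q\in S^n_+$ and $\alpha>0$, we adopt the notation of Lamperski et al. (2025):

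$$\operatorname{intdim}(Q,\alpha):=\frac{\operatorname{tr}(Q)}{\alpha},\qquad S(Q,\alpha):=\{x\in\mathbb R^n:\|x\|=1,\ x^\top Qx\ge\alpha\}.$$

### 2.1. Matrix Chernoff inequalities

The results in this subsection are for comparison, and our proofs use none of them. Theorem 1.1 was originally derived from the following inequality.

**Theorem 2.1** (Lamperski et al., 2025, Theorem 3.1). *If $\epsilon\in(0,1]$ and $16e^2L/\epsilon^2\le\alpha\le\lambda_{\max}(\mathbb E[X])$, then*

$$\mathbb P\big(\exists x\in S(\mathbb E[X],\alpha):x^\top Xx\le(1-\epsilon)\alpha\big)\le48e^2\operatorname{intdim}(\mathbb E[X],\epsilon^2\alpha)\,e^{-\epsilon^4\alpha/(512e^2L)}.$$

Its proof splits $\mathbb R^n$ according to the large and small eigenvalues of $\mathbb E[X]$. It applies a rescaled lower matrix Chernoff bound on the first subspace and an intrinsic dimension upper bound on the second, and then controls the cross terms. Both bounds come from Tropp (2015), where they rest on Lieb's concavity theorem.

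Other known tools lead to estimates of the same kind. The closest is due to Hsu et al. (2012, Theorem 2 of the arXiv version): for $\eta\in\mathbb R$, $t>0$, and $H=\sum_i(\eta X_i-\log\mathbb E[e^{\eta X_i}])$,

$$\mathbb P(\lambda_{\max}(H)>t)\le\frac{-\mathbb E\operatorname{tr}(H)}{e^t-t-1}.$$

Taking $\eta<0$ and bounding the matrix logarithms in the usual way gives an inequality of the same form as our Theorem 3.1. This route also depends on Lieb's theorem. So does that of Cohen et al. (2017, Theorem 5), who obtain spectral approximations with combined multiplicative and additive error from the intrinsic dimension Bernstein inequality of Minsker (2017).

We borrow from Hsu et al. the idea of removing the dimension by applying Markov's inequality to the trace of a nonnegative function that vanishes at zero.

### 2.2. Mean value trace inequality

Our only tool is the matrix version of the trapezoid bound for the exponential. It is a special case of Lemma 3.4 of Mackey et al. (2014).

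**Lemma 2.2.** *For symmetric $n\times n$ matrices $A,B$ and $D=A-B$,*

$$\operatorname{tr}\big(D(e^A-e^B)\big)\le\tfrac12\operatorname{tr}\big(D^2(e^A+e^B)\big).$$

*Proof.* See Appendix A.1. □

Combining this inequality with resampling is the method of exchangeable pairs. Chatterjee (2007) developed it for scalar concentration, and Mackey et al. (2014) extended it to matrices. In those papers it produces a differential inequality for a moment generating function, which is then integrated. Martinez-Taboada and Ramdas (2026, Corollary 5.1) use the method for an intrinsic dimension Hoeffding inequality, but return to Lieb's theorem for their Bennett and Bernstein inequalities. Ercan (2026) obtains related intrinsic dimension bounds from matrix entropy inequalities.

## 3. Intrinsic dimension concentration inequality

We state the tail bound first, and then describe its proof.

**Theorem 3.1.** *For every $\delta\in(0,1)$ and $\alpha>0$,*

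$$\mathbb P\Big(\lambda_{\max}\big((1-\delta)\mathbb E[X]-X\big)\ge\delta\alpha\Big)\le\frac{\operatorname{intdim}(\mathbb E[X],\alpha)}{e^{\delta^2\alpha/(2L)}-1}.$$

*Proof.* See Appendix A.3. □

Outside the event in the theorem,

$$X\succ(1-\delta)\mathbb E[X]-\delta\alpha I.\tag{2}$$

This inequality covers all directions at once. Evaluating it on $S(\mathbb E[X],\alpha)$ gives the next bound.

**Corollary 3.2.** *For every $\epsilon\in(0,1]$ and $\alpha>0$,*

$$\mathbb P\big(\exists x\in S(\mathbb E[X],\alpha):x^\top Xx\le(1-\epsilon)\alpha\big)\le2\operatorname{intdim}(\mathbb E[X],\alpha)\,e^{-\epsilon^2\alpha/(8L)}.$$

*Proof.* See Appendix A.4. □

Both the prefactor and the exponential are at most their counterparts in Theorem 2.1, so that theorem follows. The corollary also gives the better dependence on $\epsilon$ sought in Section 5 of Lamperski et al. (2025).

**Proof preliminaries.** Fix $\delta\in(0,1)$ and define

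$$Y:=(1-\delta)\mathbb E[X]-X,\qquad\theta:=\frac{\delta}{(2-\delta)L}\ge\frac{\delta}{2L}.$$

This $\theta$ solves $(1-\theta L)/(1+\theta L)=1-\delta$, and hence

$$(\mathbb E[X]-X)-\theta L(\mathbb E[X]+X)=(1+\theta L)Y.\tag{3}$$

**Proof outline.** We replace one summand by an independent copy, apply Lemma 2.2, and sum over the choice of summand. The result is

$$\mathbb E\operatorname{tr}\big((\mathbb E[X]-X)e^{\theta Y}\big)\le\theta L\,\mathbb E\operatorname{tr}\big((\mathbb E[X]+X)e^{\theta Y}\big).\tag{4}$$

By (3), this is exactly the following statement.

**Lemma 3.3.** $\mathbb E\operatorname{tr}(Ye^{\theta Y})\le0$.

*Proof.* See Appendix A.2. □

Theorem 3.1 is then Markov's inequality for $\operatorname{tr}(Y(e^{\theta Y}-I))$.

*Remark* 3.4. The right side of (4) plays the role of the variance term in the method of exchangeable pairs. The step that we add to the method is to shrink the mean so that this term is absorbed exactly, as in (3). As a result, we never estimate a moment generating function or integrate a differential inequality. □

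## 4. Approximation guarantee for simple randomized rounding

Adding $M$ to both sides of (2), with $\alpha=\mathrm{INC}$, gives the approximation guarantee.

**Theorem 4.1.** *Let $k\ge2$ and $\epsilon\in(0,3/4]$. If $\mathrm{INC}\ge18\epsilon^{-2}R\ln k$, then with probability at least $23/24$,*

$$\lambda_{\min}\Big(M+\sum_{i=1}^m[z_{\rm round}]_iA_i\Big)\ge\lambda_{\min}(M)+(1-\epsilon)\mathrm{INC}\ge(1-\epsilon)\mathrm{OPT}.\tag{5}$$

*Proof.* See Appendix A.5. □

At $\epsilon=3/4$, the hypothesis is $\mathrm{INC}\ge32R\ln k$ and the approximation factor is $1/4$. Since $32<2^{14}e^2$ and $23/24>61/64$, this proves Theorem 1.1.

**Feasibility of $z_{\rm round}$.** Like Theorem 1.1, Theorem 4.1 concerns only the objective value. We handle the budget as Lamperski et al. do, with a classical scalar fact that is needed nowhere else.

**Proposition 4.2** (Jogdeo and Samuels, 1968, Theorem 3.2). *If a finite sum $N$ of independent Bernoulli variables has integer mean $k$, then $k$ is a median of $N$. In particular, $\mathbb P(N\le k)\ge1/2$.*

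To $\sum_i[z_{\rm round}]_i$, add $k$ further independent Bernoulli variables, each with mean $1-\frac1k\sum_i[z_{\rm sdp}]_i$. The total has mean $k$, so it is at most $k$ with probability at least $1/2$. On that event $z_{\rm round}$ is feasible. A union bound now strengthens Corollary 4.3 of Lamperski et al. (2025).

**Corollary 4.3.** *Under the hypotheses of Theorem 4.1, with probability at least $11/24>29/64$, the vector $z_{\rm round}$ is feasible for (1) and satisfies (5).*

## 5. Discussion

The rounding guarantee and the concentration inequality both follow from the single estimate $\mathbb E\operatorname{tr}(Ye^{\theta Y})\le0$. Proving it directly removes the two matrix Chernoff bounds of the original argument, and Lieb's theorem with them. Aiming for the semidefinite inequality (2) removes the splitting into subspaces, the rescaling, the cross terms, and the case analysis over directions.

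We have not optimized the constants. In particular, we do not determine how far the $1/8$ in the exponent of Corollary 3.2 can be raised toward the $1/2$ of the dimension-dependent matrix Chernoff bound.

## A. Omitted proofs

All random matrices below are bounded, so all expectations are finite.

### A.1. Proof of Lemma 2.2

Choose orthonormal eigenbases with $Au_j=a_ju_j$ and $Bv_l=b_lv_l$. Then $u_j^\top Dv_l=(a_j-b_l)u_j^\top v_l$. Since $D$ is symmetric, $\operatorname{tr}(DQ)=\sum_{j,l}(u_j^\top Dv_l)(u_j^\top Qv_l)$ for every matrix $Q$. The choices $Q=e^A-e^B$ and $Q=e^AD+De^B$ give

$$\begin{aligned}
\operatorname{tr}\big(D(e^A-e^B)\big)&=\sum_{j,l}(u_j^\top v_l)^2\,(a_j-b_l)(e^{a_j}-e^{b_l}),\\
\operatorname{tr}\big(D^2(e^A+e^B)\big)&=\sum_{j,l}(u_j^\top v_l)^2\,(a_j-b_l)^2(e^{a_j}+e^{b_l}).
\end{aligned}$$

The lemma follows term by term, because for real $a,b$, convexity gives

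$$(a-b)(e^a-e^b)=(a-b)^2\int_0^1e^{sa+(1-s)b}\,ds\le\tfrac12(a-b)^2(e^a+e^b).\qquad\square$$

### A.2. Proof of Lemma 3.3

Fix $i$, and let $X_i'$ be a copy of $X_i$ that is independent of $X_1,\ldots,X_m$. Put $\Delta=X_i'-X_i$. Then $Y':=Y-\Delta$ is the matrix $Y$ with $X_i'$ in place of $X_i$. Swapping $X_i$ and $X_i'$ preserves the joint distribution, exchanges $Y$ with $Y'$, and negates $\Delta$. Therefore

$$\begin{aligned}
\mathbb E\operatorname{tr}(\Delta e^{\theta Y})&=\tfrac12\,\mathbb E\operatorname{tr}\big(\Delta(e^{\theta Y}-e^{\theta Y'})\big)\\
&\le\tfrac\theta4\,\mathbb E\operatorname{tr}\big(\Delta^2(e^{\theta Y}+e^{\theta Y'})\big)=\tfrac\theta2\,\mathbb E\operatorname{tr}(\Delta^2e^{\theta Y}),
\end{aligned}$$

where both equalities use the swap, and the inequality is Lemma 2.2 with $A=\theta Y$ and $B=\theta Y'$. The eigenvalues of $X_i$ and $X_i'$ lie in $[0,L]$, so

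$$\Delta^2\preceq\Delta^2+(X_i'+X_i)^2=2(X_i')^2+2X_i^2\preceq2L(X_i'+X_i).$$

Taking the trace against the PSD matrix $e^{\theta Y}$ preserves this order. Hence

$$\mathbb E\operatorname{tr}\big((X_i'-X_i)e^{\theta Y}\big)\le\theta L\,\mathbb E\operatorname{tr}\big((X_i'+X_i)e^{\theta Y}\big).$$

Since $X_i'$ is independent of $Y$, we may replace it by $\mathbb E[X_i]$ on both sides. Summing over $i$ gives (4), which by (3) reads $(1+\theta L)\,\mathbb E\operatorname{tr}(Ye^{\theta Y})\le0$. □

### A.3. Proof of Theorem 3.1

The function $g(y)=y(e^{\theta y}-1)$ is nonnegative on $\mathbb R$ and increasing on $[0,\infty)$. Thus $\operatorname{tr}g(Y)\ge0$ always, and $\operatorname{tr}g(Y)\ge g(\delta\alpha)$ when $\lambda_{\max}(Y)\ge\delta\alpha$. By Markov's inequality and Lemma 3.3,

$$\mathbb P(\lambda_{\max}(Y)\ge\delta\alpha)\le\frac{\mathbb E\operatorname{tr}(Ye^{\theta Y})-\mathbb E\operatorname{tr}(Y)}{g(\delta\alpha)}\le\frac{\delta\operatorname{tr}\mathbb E[X]}{\delta\alpha\,(e^{\theta\delta\alpha}-1)}.$$

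The theorem follows because $\theta\ge\delta/(2L)$. □

### A.4. Proof of Corollary 3.2

Let $p$ be the probability in the statement and $d=\operatorname{intdim}(\mathbb E[X],\alpha)$. If $S(\mathbb E[X],\alpha)$ is empty, then $p=0$. Otherwise $\operatorname{tr}\mathbb E[X]\ge\alpha$, so $p\le1\le d$. Take $\delta=\epsilon/2$. A unit vector $x$ as in the event satisfies

$$x^\top Yx\ge(1-\delta)\alpha-(1-2\delta)\alpha=\delta\alpha.$$

Theorem 3.1 therefore gives $p\,e^{\epsilon^2\alpha/(8L)}\le d+p\le2d$. □

### A.5. Proof of Theorem 4.1

The second inequality in (5) follows from $\lambda_{\min}(M)\ge0$ and $\lambda_{\min}(M)+\mathrm{INC}\ge\mathrm{OPT}$. The first is trivial if $R=0$, so assume $R>0$.

Apply Theorem 3.1 with $X_i=[z_{\rm round}]_iA_i$, $L=R$, $\alpha=\mathrm{INC}$, and $\delta=\epsilon/2$. The budget constraint and the hypotheses give

$$\operatorname{tr}\mathbb E[X]\le kR,\qquad\alpha\ge32R\ln2\ge16R,\qquad\frac{\delta^2\alpha}{2L}=\frac{\epsilon^2\,\mathrm{INC}}{8R}\ge2\ln k.$$

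Hence (2) fails with probability at most $\frac{k}{16(k^2-1)}\le\frac1{24}$. When (2) holds,

$$M+X\succeq\delta M+(1-\delta)(M+\mathbb E[X])-\delta\,\mathrm{INC}\cdot I\succeq\big(\lambda_{\min}(M)+(1-2\delta)\mathrm{INC}\big)I,$$

where the last step uses $\lambda_{\min}(M+\mathbb E[X])=\lambda_{\min}(M)+\mathrm{INC}$. Since $2\delta=\epsilon$, this is the first inequality in (5). □
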